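# Convex Optimization via Saddle Point Computation When No Saddle Point Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbation method of Kallio and Rosa solves differentiable convex programs by explicit gradient steps on the Lagrangian. Its convergence theorem requires a saddle point. This article shows that the unchanged method needs none if the set of optimal solutions is nonempty and bounded. The primal iterates themselves, without averaging, then approach that set. No constraint qualification, Lipschitz continuity of gradients or strict convexity is assumed. When multipliers do not exist, the dual iterates diverge, and we bound the objective error and infeasibility of the last iterate in terms of the accumulated step size. For feasible problems with analytic or semialgebraic data on a bounded box, the distance to the optimal set decreases at least like a power of the iteration count. Examples show that boundedness of the optimal set cannot be omitted, and that convergence to the set cannot be replaced by convergence to a point.

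**Key words:** Convex Programming, Saddle Points, Constraint Qualifications, Last Iterate Convergence.

## 1. Introduction

The purpose of this article is to remove the constraint qualification from the convergence theorem of Kallio and Rosa [6]. Let $X\subset R^n$ be a nonempty closed box, possibly unbounded. Let $f$ and $g_i$, $i\in I$, be convex and differentiable on an open convex set containing $X$, and let $g_i$, $i\in I'$, be affine. The problem is

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \ (i\in I),\qquad g_i(x)=0\ \ (i\in I'). \tag{1.1}$$

Denote its optimal value by $f^*$ and its optimal set by $S$. Put $g=(g_i)\in R^m$ and $Y=\{y\in R^m\mid y_i\ge0,\ i\in I\}$, and write $[\ ]_A$ for orthogonal projection onto $A$. The Lagrangian, the dual function and the infeasibility are

$$L(x,y)=f(x)+y^Tg(x),\qquad q(y)=\inf_{x\in X}L(x,y),\qquad r(x)=\|[g(x)]_Y\|.$$

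The function $r$ is convex, being the maximum of $v^Tg(x)$ over $v\in Y$ with $\|v\|\le1$. A pair $(\hat x,\hat y)\in X\times Y$ is a saddle point if $L(\hat x,y)\le L(x,\hat y)$ for all $(x,y)\in X\times Y$.

Building on Kallio and Ruszczyński [7], the authors of [6] proved that their method converges if a saddle point exists, and in particular if (1.1) is solvable and satisfies a Slater condition. Even the problem of minimizing $x$ subject to $x^2\le0$ falls outside this theorem. Later explicit methods with line searches or Polyak-type steps, such as [5], [13] and [16], are also analyzed under the assumption that the primal-dual system has a solution.

The closest results without multipliers concern methods that solve an optimization subproblem in each iteration. For the method of multipliers they go back to Rockafellar [11], with recent extensions by Andrews, Carpentier and Taylor [1] and by De Marchi, Hoheisel and Mehlitz [2]. Lu, Su and Tan [9] treat Uzawa's method for strongly convex objectives. For Douglas–Rachford splitting, Ryu, Liu and Yin [12] obtain convergence of the mean and of the lower limit of the objective values. Explicit penalty schemes such as that of Solodov [14] also need no constraint qualification, but they drive the weight of the objective to zero and have no dual iteration.

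We assume only that $S$ is nonempty and bounded, as is the case for every feasible problem with bounded $X$. We prove that the method of [6], with any admissible parameters, satisfies $\operatorname{dist}(x^k,S)\to0$, and we estimate the error of the last iterate. We know of no earlier published result of this kind for an explicit Lagrangian gradient method with fixed parameters on general differentiable convex programs.

The usual tools are not available. There is no saddle point to measure distances from, the iteration is neither a dual ascent nor a nonexpansive map, and its steps may tend to zero. We therefore compare the iterates with moving averages of their own past. Two devices are borrowed from partial differential equations: the doubling of the time variable, in the spirit of Kružkov [8], and the hole-filling iteration of Widman [15].

Section 2 recalls the method and derives the inequalities we need. Section 3 proves the main result, Theorem 2. Section 4 gives a rate in the iteration count and two limiting examples.

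## 2. The method

Fix $\gamma\in(0,2)$, $\bar\alpha\ge\check\alpha>0$ and $\omega,\theta\in(0,1)$. Put $\delta=2-\gamma$ and $\bar\tau=\gamma\bar\alpha/\omega$. Throughout, $C$ denotes positive constants that depend only on $\gamma,\omega,\bar\alpha$ and may change from line to line. For $z=(x,y)\in X\times Y$ define

$$e_x=(x-[x-\bar\alpha\nabla_xL(x,y)]_X)/\bar\alpha,\qquad e_y=([y+\bar\alpha g(x)]_Y-y)/\bar\alpha .$$

These vectors are continuous in $z$, and both vanish exactly at saddle points. The perturbed point $\zeta=(\xi,\eta)\in X\times Y$ of [6] is found as follows.

**Perturbation Mapping**

*Begin.* Set $\eta=y+\bar\alpha e_y$ and take a trial step $\alpha\in[\check\alpha,\bar\alpha]$. (In [6] it is derived from the preceding step. Any choice is allowed here.)

*Trial.* Set $\xi=x-\alpha e_x$.

*Completion.* If $L(x,y)-L(\xi,y)\ge\omega\alpha\, e_x^T\nabla_xL(x,y)$, return $\zeta$ and the gap $E=L(x,\eta)-L(\xi,y)$. Otherwise multiply $\alpha$ by $1-\theta$ and repeat Trial. □

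**Lemma 1.** *The search is finite, and the following statements hold.*

1. *$E\ge\omega\alpha\|e_x\|^2+\bar\alpha\|e_y\|^2\ge(\omega/\bar\alpha)\|\zeta-z\|^2$.*
2. *$L(x,v)\le L(x,\eta)+\sqrt{E/\bar\alpha}\,\|v-\eta\|$ for all $v\in Y$.*
3. *If a sequence of points converges to $\bar z$ and their gaps tend to zero, then $\bar z$ is a saddle point.*

**Proof:** The projection inequalities give

$$e_x^T\nabla_xL(x,y)\ge\|e_x\|^2,\qquad g(x)^T(v-\eta)\le e_y^T(v-\eta)\quad(v\in Y).$$

By the first, the search is finite and $L(x,y)-L(\xi,y)\ge\omega\alpha\|e_x\|^2$. By the second with $v=y$, we have $L(x,\eta)-L(x,y)\ge\bar\alpha\|e_y\|^2$. This proves Part 1, and the second inequality then gives Part 2.

Part 3 is from [6, Lemma 1]. By Part 1, $e_y(\bar z)=0$. If $e_x(\bar z)\ne0$, the accepted steps $\alpha$ tend to zero, so eventually the steps $\alpha/(1-\theta)$ were rejected. The mean value theorem then gives $e_x^T\nabla_xL\le\omega\, e_x^T\nabla_xL$ at $\bar z$, a contradiction. □

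**Saddle Point Algorithm**

*Initialization.* Take $z^0=(x^0,y^0)\in X\times Y$.

*Perturbation.* Apply the mapping at $z^k$ to obtain $\zeta^k=(\xi^k,\eta^k)$ and $E_k$. Stop if $E_k=0$.

*Update.* Let $X_k$ and $Y_k$ be the cones of feasible directions of $X$ at $x^k$ and of $Y$ at $y^k$. Set

$$d^k=(d_x^k,d_y^k)=\big([-\nabla_xL(x^k,\eta^k)]_{X_k},\,[g(\xi^k)]_{Y_k}\big),$$

$$\tau_k=\gamma E_k/\|d^k\|^2,\qquad z^{k+1}=[z^k+\tau_kd^k]_{X\times Y},$$

and repeat with $k+1$ in place of $k$. □

The algorithm can stop only at a saddle point. In that case we regard the sequence as constant from then on.

**Lemma 2.** *If $E_k>0$, then $d^k\neq0$ and*

$$\tau_k\le\bar\tau,\qquad \|\zeta^k-z^k\|^2+\|z^{k+1}-z^k\|^2\le CE_k. \tag{2.1}$$

*Put $c_k=L(x^k,\eta^k)-\tau_k\|d_x^k\|^2/2$. Then for all $u\in X$ and $v\in Y$,*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2+2\tau_k\,(L(u,\eta^k)-c_k), \tag{2.2}$$

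$$\|y^{k+1}-v\|^2\le\|y^k-v\|^2+2\tau_k\,(c_k-L(\xi^k,v))-\delta\tau_kE_k, \tag{2.3}$$

$$L(x^k,v)\le c_k+E_k+\sqrt{E_k/\bar\alpha}\,\|v-\eta^k\|. \tag{2.4}$$

**Proof:** Omit the index $k$. Since $u-x$ and $v-y$ are feasible directions, the properties of cone projections and convexity give

$$d_x^T(u-x)\ge L(x,\eta)-L(u,\eta),\qquad d_y^T(v-y)\ge L(\xi,v)-L(\xi,y). \tag{2.5}$$

With $(u,v)=\zeta$ we get $E\le d^T(\zeta-z)\le\|d\|\sqrt{\bar\alpha E/\omega}$. Hence $d\ne0$ and $\tau\le\bar\tau$. Lemma 1 and the identity $\tau^2\|d\|^2=\gamma\tau E$ complete (2.1).

For (2.2) and (2.3), use nonexpansiveness of the projections, expand the squares and apply (2.5). In (2.3) substitute $L(\xi,y)=c+\tau\|d_x\|^2/2-E$. Finally, (2.4) follows from Lemma 1 and $\tau\|d_x\|^2/2\le E$. □

At a saddle point $\hat z$, the sum of (2.2) and (2.3) gives

$$\|z^{k+1}-\hat z\|^2\le\|z^k-\hat z\|^2-\delta\gamma E_k^2/\|d^k\|^2. \tag{2.6}$$

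Thus $z^k$ and $d^k$ are bounded and $E_k\to0$. Any cluster point is a saddle point by Lemma 1, and it is the limit by (2.6). This is the known result.

**Theorem 1** ([6], [7]). *If a saddle point exists, then $z^k$ converges to a saddle point.*

## 3. Convergence without a saddle point

Define

$$t_k=\sum_{j<k}\tau_j,\qquad W(a,b)=\sum_{a\le j<b}\tau_jE_j,\qquad \varepsilon(T)=\inf_{v\in Y}\Big\{f^*-q(v)+\frac{1+\|v\|^2}{T}\Big\}.$$

The function $\varepsilon$ depends only on the problem. Up to constant factors, it is the classical bound on the dual error of the exact method of multipliers with penalty parameters summing to $T$; see [4], [9].

In Lemmas 3–7 we assume that $S$ is nonempty and bounded and that no saddle point exists. Then the algorithm never stops. After translating $x$ and adding a constant to $f$, we may assume $0\in S$ and $f^*=0$. Hence $L(0,v)\le0$ for all $v\in Y$. It follows that

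$$\text{no } v\in Y \text{ satisfies } L(u,v)\ge0 \text{ for all } u\in X, \tag{3.1}$$

since $(0,v)$ would otherwise be a saddle point.

### Preliminary Bounds

**Lemma 3.** *Put $Z=\sqrt{T\varepsilon(T)}$.*

1. *As $T\to\infty$, we have $\varepsilon(T)\to0$ and $Z\to\infty$. There is $v_T\in Y$ with $\|v_T\|^2\le2Z^2$ and $L(\cdot,v_T)\ge-2\varepsilon(T)$ on $X$.*
2. *If $T$ is large and $t_k\le2T$, then $\|z^k\|^2+W(0,k)\le CZ^2$.*
3. *$t_k\to\infty$.*
4. *There is $K$ such that $\|x\|\le K(1+|f(x)|+r(x))$ on $X$.*

**Proof:** A closed convex program with a nonempty bounded optimal set has no duality gap [10, Theorems 30.3 and 30.4]. Thus $\sup_Y q=0$, so $\varepsilon(T)$ is positive, finite and tends to zero. Choose $v_T$ for which the expression defining $\varepsilon(T)$ is at most $2\varepsilon(T)$. The function $T\varepsilon(T)$ is nondecreasing. If it were bounded, a cluster point of $v_T$ would contradict (3.1). This proves Part 1.

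Summing (2.2) with $u=0$ and (2.3) with $v=v_T$ gives

$$\|z^k-(0,v_T)\|^2+\delta W(0,k)\le\|z^0-(0,v_T)\|^2+4\varepsilon(T)t_k.$$

Part 2 follows once $Z\ge\|z^0\|$.

If $t_k$ were bounded, then so would be $z^k$, $\zeta^k$ and $d^k$. Then $E_k=\tau_k\|d^k\|^2/\gamma\to0$, and Lemma 1 would produce a saddle point. This proves Part 3.

The convex function $\varphi=\max(f,0)+r$ vanishes in $X$ exactly on $S$. Choose $\rho$ so that $S$ lies in the open ball of radius $\rho$ about $0$. By compactness, $\varphi\ge c>0$ at all points of $X$ of norm $\rho$. Since $\varphi(0)=0$, convexity gives $\varphi(x)\ge c\|x\|/\rho$ for $x\in X$ with $\|x\|\ge\rho$. Part 4 follows. □

### Moving Averages

Fix a large index $N$. Put $T=t_N$, $\varepsilon=\varepsilon(T)$ and $R=\max_{j\le N}\|x^j\|$. Take an averaging length $\lambda$ with $Z\le\lambda\le\sqrt T$, and set

$$\sigma=Z/\lambda,\qquad \mu_k=\tau_k/\lambda .$$

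Thus $1/T\le\varepsilon\le\sigma^2\le1$. All requirements that $N$ be large are uniform in $\lambda$. In particular, since $\lambda\ge Z\to\infty$, we may assume that $\lambda$ exceeds any given constant and that $\mu_k\le1$.

For a sequence $(a_j)$ define $M_0[a_j]=a_0$ and, for $k\geq1$,

$$(1+\mu_k)M_k[a_j]=M_{k-1}[a_j]+\mu_ka_k. \tag{3.2}$$

The averaging index is always $j$. Then $M_k[a_j]$ is a convex combination of $a_0,\dots,a_k$. The weight of $a_j$ is at most $\mu_j$ for $j\ge1$. The weight of $a_0$ is $\mu_0\pi_k$, where

$$\pi_k=\mu_0^{-1}\prod_{i=1}^k(1+\mu_i)^{-1}.$$

Call $k$ *late* if $T/4\le t_k\le T$. Since $1+\mu_i\ge e^{\mu_i/2}$ and $\lambda\le\sqrt T$, for large $N$ every late $k$ satisfies $\pi_k\le\pi_{k-1}\le T^{-3}$.

We use the following summation rule. If $b_j\ge0$ and $b_{j+1}\le b_j+2\tau_ja_j$ for all $j$, then

$$-2\lambda M_k[a_j]\le M_k[b_{j+1}]-b_{k+1}+\pi_kb_0. \tag{3.3}$$

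Indeed, let $\Gamma_k=-2\lambda M_k[a_j]-M_k[b_{j+1}]+b_{k+1}$. Then $\Gamma_0=-2\lambda a_0\le b_0/\mu_0$, and (3.2) gives

$$(1+\mu_k)\Gamma_k=\Gamma_{k-1}+b_{k+1}-b_k-2\tau_ka_k\le\Gamma_{k-1}.$$

Put $\bar c_k=M_k[c_j]$. Applying (3.3) to (2.2) and (2.3), we obtain for $u\in X$ and $v\in Y$

$$2\lambda(\bar c_k-M_k[L(u,\eta^j)])\le M_k\|x^{j+1}-u\|^2-\|x^{k+1}-u\|^2+\pi_k\|x^0-u\|^2, \tag{3.4}$$

$$2\lambda(M_k[L(\xi^j,v)]-\bar c_k)\le M_k\|y^{j+1}-v\|^2-\|y^{k+1}-v\|^2+\pi_k\|y^0-v\|^2. \tag{3.5}$$

Our substitute for the squared distance to a saddle point is

$$Q_k=U_k+V_k+\tfrac\delta2H_{k-1}+\sigma^2,$$

where

$$U_k=M_{k-1}\|x^k-\xi^j\|^2,\qquad V_k=M_{k-1}\|y^k-\eta^j\|^2,\qquad H_k=\lambda M_k[E_j].$$

By Jensen's inequality, the point $\bar\zeta^k=(\bar\xi^k,\bar\eta^k)=M_{k-1}[\zeta^j]$ satisfies $\|z^k-\bar\zeta^k\|^2\le Q_k$.

**Lemma 4.** *Let $k$ be late. Then $Q_k\le CZ^2$. For $u\in X$ and $v\in Y$ of norm at most $3Z$,*

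$$L(u,\bar\eta^k)\ge-C\sigma\sqrt{Q_k},\qquad L(\bar\xi^k,v)\le C\sigma\sqrt{Q_k}. \tag{3.6}$$

*Furthermore,*

$$|\bar c_{k-1}|+Q_k/\lambda+\sigma^2\le C\sigma\sqrt{Q_k}. \tag{3.7}$$

**Proof:** The bounds on the weights give $H_{k-1}\le W(0,k)$. Lemma 3 and (2.1) then yield $Q_k\le CZ^2$, and hence $Q_k/\lambda\le C\sigma\sqrt{Q_k}$. Also $\varepsilon\le\sigma^2\le\sigma\sqrt{Q_k}$.

For $j<k$ we have

$$\|x^{j+1}-u\|^2-\|x^k-u\|^2\le CZ\|x^{j+1}-x^k\|\le CZ\big(\|x^k-\xi^j\|+\sqrt{E_j}\big).$$

So at index $k-1$ the right side of (3.4) is at most $CZ\sqrt{Q_k}+CT^{-3}Z^2\le CZ\sqrt{Q_k}$. The same holds for (3.5). As $L$ is convex in $x$ and affine in $y$,

$$L(\bar\xi^k,v)-C\sigma\sqrt{Q_k}\le\bar c_{k-1}\le L(u,\bar\eta^k)+C\sigma\sqrt{Q_k}.$$

Taking $u=0$ and $v=v_T$ bounds $|\bar c_{k-1}|$ and completes (3.7). Inserting that bound in the last display gives (3.6). □

### Comparison with the Past

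Let $P_k=M_{k-1}\|x^k-x^j\|^2$. By (2.1), $P_k\le CQ_k$. Define $\hat U_k,\hat V_k,\hat P_k$ like $U_k,V_k,P_k$, but with $M_k$ in place of $M_{k-1}$. Put

$$F_k=E_k+M_k[E_j]+T^{-2},\qquad G_k=F_k+\sqrt{Q_kF_k},$$

$$D_k=2\tau_k(c_k-\bar c_k)=2\lambda(\bar c_k-\bar c_{k-1}).$$

The last equality follows from (3.2).

**Lemma 5.** *For late $k$,*

$$V_{k+1}-V_k\le\mu_k(\hat U_k-\hat V_k)+D_k-\delta\tau_kE_k+C\mu_kG_k, \tag{3.8}$$

$$U_{k+1}-U_k\le\mu_k(\hat V_k-\hat U_k)-D_k+C\mu_kG_k, \tag{3.9}$$

$$P_{k+1}-P_k\le-\mu_k\hat U_k-D_k+C\tau_kG_k. \tag{3.10}$$

**Proof:** By (3.2) and (2.1),

$$\hat U_k\le U_k-\mu_k\hat U_k+C\mu_kE_k,\qquad \hat V_k\le V_k-\mu_k\hat V_k+C\mu_kE_k,\qquad \hat P_k=P_k-\mu_k\hat P_k. \tag{3.11}$$

In particular $\hat U_k+\hat V_k\le Q_k+CF_k$.

In the definition of $\hat U_k$, suppose that $x^k$ is replaced by $\xi^k$, or $\xi^j$ by $x^j$ or $x^{j+1}$, or both. By (2.1) and Minkowski's inequality, $\hat U_k^{1/2}$ changes by at most $C\sqrt{F_k}$. Hence $\hat U_k$ changes by at most $CG_k$. The same applies to $\hat V_k$. Therefore

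$$M_k\|x^{j+1}-\xi^k\|^2\le\hat U_k+CG_k,\qquad M_k\|y^{j+1}-\eta^k\|^2\le\hat V_k+CG_k,\qquad \hat P_k\ge\hat U_k-CG_k. \tag{3.12}$$

Moreover, $\pi_k\|z^0-\zeta^k\|^2\le CT^{-3}(Z^2+E_k)\le CF_k$.

Average (2.3) over $v=\eta^j$ with the weights of $M_k$. This gives

$$V_{k+1}\le\hat V_k+D_k-\delta\tau_kE_k+2\tau_k\big(\bar c_k-M_k[L(\xi^k,\eta^j)]\big).$$

By (3.4) with $u=\xi^k$ and (3.12), the last term is at most $\mu_k(\hat U_k+CG_k)$. Now (3.11) gives (3.8).

Averaging (2.2) over $u=\xi^j$ gives

$$U_{k+1}\le\hat U_k-D_k+2\tau_k\big(M_k[L(\xi^j,\eta^k)]-\bar c_k\big).$$

By (3.5) with $v=\eta^k$, the last term is at most $\mu_k(\hat V_k+CG_k)$. With (3.11) this proves (3.9).

Finally, averaging (2.2) over $u=x^j$ gives

$$P_{k+1}\le\hat P_k-D_k+2\tau_k\big(M_k[L(x^j,\eta^k)]-\bar c_k\big).$$

Apply (2.4) at index $j$ with $v=\eta^k$. By the Cauchy–Schwarz inequality,

$$M_k[L(x^j,\eta^k)]-\bar c_k\le F_k+C\sqrt{F_k}\,\big(M_k\|\eta^k-\eta^j\|^2\big)^{1/2}\le CG_k.$$

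Then (3.10) follows from (3.11), (3.12) and $\mu_k\le\tau_k$. □

Put $\Phi(a,b)=\sum_{a\le k<b}\tau_kF_k$, so that $W(a,b)\le\Phi(a,b)$. The next lemma shows that $Q$ bounds the gaps over the following window of length about $\lambda^2$, and is itself bounded by the gaps over the preceding window.

**Lemma 6.** *Let $a\le b$ be late, with $t_b-t_a\le2\lambda^2$. Then*

$$Q_b+\Phi(a,b)\le CQ_a. \tag{3.13}$$

*If also $t_b-t_a\ge\lambda^2/2$, then*

$$Q_b\le C\big(\sigma^2+\min\{R^2,\Phi(a,b)\}\big). \tag{3.14}$$

**Proof:** By (3.2), $H_k-H_{k-1}=\tau_k(E_k-M_k[E_j])$. Adding $\delta/2$ times this identity to (3.8) and (3.9) yields

$$Q_{k+1}-Q_k\le-\tfrac\delta2\tau_k(F_k-T^{-2})+C\tau_kG_k/\lambda\le-\tfrac\delta4\tau_kF_k+C\tau_kQ_k/\lambda^2.$$

The second step uses Young's inequality, the bound $T^{-2}\le Q_k/\lambda^2$, and the fact that $\lambda$ is large. Since $\sum_{a\le k<b}\tau_k/\lambda^2\le2$, the discrete Gronwall inequality gives (3.13).

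In the rest of the proof, sums run over $a\le k<b$. Write $\Phi=\Phi(a,b)$ and $J=\lambda^{-2}\sum\tau_kQ_k$. The terms $D_k$ telescope, so (3.7) and (3.13) give

$$\lambda^{-1}\Big(V_a+P_a+\Phi+\Big|\sum D_k\Big|\Big)+\sigma^2\le C\sigma\sqrt{Q_a}. \tag{3.15}$$

For nonnegative sequences $M_{k-1}\le2M_k$. Hence $Q_k\le2(\hat U_k+\hat V_k)+\delta\lambda F_k+\sigma^2$, and

$$J\le\frac2\lambda\sum\mu_k(\hat U_k+\hat V_k)+C\sigma\sqrt{Q_a}. \tag{3.16}$$

The Cauchy–Schwarz inequality also gives $\lambda^{-1}\sum\tau_kG_k\le\Phi/\lambda+\sqrt{J\Phi}$.

We estimate the sum in (3.16) in two ways. First, add twice (3.10) to (3.8):

$$\mu_k(\hat U_k+\hat V_k)\le(V_k+2P_k)-(V_{k+1}+2P_{k+1})-D_k+C\tau_kG_k.$$

Summing and using (3.15), we get $J\le C(\sigma\sqrt{Q_a}+\sqrt{J\Phi})$. Hence $J\le C(\sigma\sqrt{Q_a}+\Phi)$.

Second, $\hat U_k\le8R^2+CF_k$, so (3.8) alone gives

$$\mu_k(\hat U_k+\hat V_k)\le V_k-V_{k+1}+D_k+C\mu_k(R^2+G_k).$$

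Thus $J\le C(\sigma\sqrt{Q_a}+R^2+\sqrt{J\Phi}/\lambda)$. Young's inequality and (3.15) then give $J\le C(\sigma\sqrt{Q_a}+R^2)$.

Let $B=\min\{R^2,\Phi(a,b)\}$. Both estimates apply to every subwindow $a\le i<k\le b$. By (3.13), $Q_k\le CQ_l$ for $i\le l<k$. Consequently

$$\frac{t_k-t_i}{\lambda^2}\,Q_k\le C\big(B+\sigma\sqrt{Q_i}\big)\qquad(a\le i<k\le b). \tag{3.17}$$

It remains to remove $Q_i$. Put $s_l=(t_l-t_a)/\lambda^2\in[0,2]$, and let $\Lambda=\max_{a\le l\le b}s_l^2Q_l$ be attained at $k$. If $t_k-t_a\le4\bar\tau$, then $\Lambda\le CZ^2/\lambda^4\le C\sigma^2$. Otherwise let $i$ be the first index with $s_i\ge s_k/2$. Then $s_k-s_i\ge s_k/4$ and $Q_i\le4\Lambda/s_k^2$. Multiplying (3.17) by $s_k$ gives $\Lambda\le C(B+\sigma\sqrt\Lambda)$.

In both cases $\Lambda\le C(B+\sigma^2)$. Since $s_b\ge1/2$, we have $Q_b\le4\Lambda$, which proves (3.14). □

### Choice of the Averaging Length

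**Lemma 7.** *There is $\beta>0$, depending only on $\gamma,\omega,\bar\alpha$, with the following property. For every large $N$, some $\lambda\in[Z,\sqrt T]$ gives*

$$Q_N\le C(1+R^2)\,\varepsilon^{2\beta}.$$

**Proof:** Let $k(h)$ be the first index with $t_k\ge T-h$, and put $\Psi(h)=W(k(h),N)$. The function $\Psi$ does not depend on $\lambda$.

For $Z^2\le h\le T/4$ take $\lambda=\sqrt h$, $a'=k(3h)$, $a=k(2h)$ and $b=k(h)$. These indices are late, and both $t_a-t_{a'}$ and $t_b-t_a$ lie in $[h/2,2h]$. The recursion $(1+\mu_k)H_k=H_{k-1}+\tau_kE_k$ and Lemma 4 give

$$H_{a-1}\le W(a',a)+Ce^{-\lambda/4}Z^2\le W(a',a)+C\sigma^2.$$

Also $\sum_{a\le k<b}\tau_kM_k[E_j]=W(a,b)+H_{a-1}-H_{b-1}$. Hence

$$\Phi(a,b)\le2W(a',b)+C\sigma^2=2(\Psi(3h)-\Psi(h))+C\sigma^2.$$

Apply (3.14) to the window $(a,b)$ and (3.13) to the window $(b,N)$. With $Q_N$ formed for $\lambda=\sqrt h$, we obtain

$$Q_N+\Psi(h)\le C_1\Big(\frac{Z^2}h+\min\{R^2,\ \Psi(3h)-\Psi(h)\}\Big), \tag{3.18}$$

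where $C_1\ge1$ depends only on $\gamma,\omega,\bar\alpha$.

Set $\kappa=C_1/(1+C_1)\in[1/2,1)$ and $h_i=3^{-i}T/4$. By (3.18), $\Psi(h_0)\le C(1+R^2)$. As long as $h_i\ge Z^2$, it also gives

$$\Psi(h_i)\le\kappa\Psi(h_{i-1})+4\cdot3^i\varepsilon\qquad(i\ge1).$$

Thus $\Psi(h_i)\le C\kappa^i(1+R^2)+6\cdot3^i\varepsilon$. Using (3.18) once more, we find for $\lambda=\sqrt{h_i}$ and $i\ge1$ that

$$Q_N\le C\big(\kappa^i(1+R^2)+3^i\varepsilon\big).$$

Choose $i$ with $\varepsilon^{-1/2}\le3^i<3\varepsilon^{-1/2}$. Then $i\ge1$ and $h_i\ge Z^2$ once $\varepsilon\le1/144$. The claim follows with $\beta=\frac14\log_3(1/\kappa)<\frac14$. □

We can now prove the main result.

**Theorem 2.** *Assume that the optimal set $S$ of (1.1) is nonempty and bounded. Then the primal sequence of the Saddle Point Algorithm is bounded, and*

$$\operatorname{dist}(x^k,S)\to0.$$

*In particular, $x^k$ converges to the optimal solution if it is unique. Moreover:*

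1. *If a saddle point exists, then $(x^k,y^k)$ converges to one.*
2. *If none exists, then $\|y^k\|\to\infty$, $t_k\to\infty$ and $\varepsilon(t_k)\to0$. For every compact set $A$ with $S\subset A\subset X$,*

$$|f(x^k)-f^*|+r(x^k)+\Big|f^*-\min_{u\in A}L(u,y^k)\Big|=O\big(\varepsilon(t_k)^\beta\big), \tag{3.19}$$

*where $\beta>0$ depends only on $\gamma,\omega,\bar\alpha$.*

**Proof:** If a saddle point exists, all assertions follow from Theorem 1. Otherwise normalize as above, let $N$ be large, and take $\lambda$ from Lemma 7.

Choose $p\in Y$ with $\|p\|\le1$ and $p^Tg(\bar\xi^N)=r(\bar\xi^N)$. Then

$$f(\bar\xi^N)=L(\bar\xi^N,0)=2L(\bar\xi^N,v_T)-L(\bar\xi^N,2v_T),$$

$$r(\bar\xi^N)=L(\bar\xi^N,v_T+p)-L(\bar\xi^N,v_T).$$

The vectors $0$, $2v_T$ and $v_T+p$ lie in $Y$ and have norm at most $3Z$. So (3.6), the bound $L(\cdot,v_T)\ge-2\varepsilon$ and Lemma 7 give

$$\|z^N-\bar\zeta^N\|+|f(\bar\xi^N)|+r(\bar\xi^N)\le C\sqrt{Q_N}\le C(1+R)\varepsilon^\beta. \tag{3.20}$$

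Since $\varepsilon\to0$, Part 4 of Lemma 3 yields $\|x^N\|\le K+(1+R)/2$ for all large $N$. At any such index with $\|x^N\|=R$ it follows that $R\le2K+1$. Hence $x^k$ is bounded.

The functions $f$ and $r$ are Lipschitz on bounded subsets of $X$. Thus (3.20) gives $|f(x^N)|+r(x^N)=O(\varepsilon^\beta)$. Every cluster point of $x^k$ therefore lies in $S$, and $\operatorname{dist}(x^k,S)\to0$.

For $u\in A$ and large $N$, (3.6) gives

$$L(u,y^N)\ge L(u,\bar\eta^N)-\|g(u)\|\sqrt{Q_N}\ge-O(\varepsilon^\beta),$$

uniformly in $u\in A$. Together with $L(0,y^N)\le0$, this completes (3.19). Since $A$ is arbitrary, a cluster point of $y^k$ would contradict (3.1). Hence $\|y^k\|\to\infty$. □

## 4. Rates and Examples

### A Rate in the Iteration Count

Estimate (3.19) is expressed through the accumulated step $t_k$. For the usual kinds of data it can be converted to a rate in $k$.

We use the class of globally subanalytic functions; see [3]. It contains the semialgebraic functions and the restrictions of real analytic functions to compact boxes. It is closed under arithmetic operations, composition and partial minimization. We need three standard facts about functions in this class.

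- A positive function of one variable $s$ is asymptotic to $cs^a$ as $s\to\infty$, for some $c>0$ and some real $a$.
- A continuous function on a compact set is Hölder continuous.
- If $\varphi$ and $\psi$ are continuous on a compact set, and $\psi$ vanishes wherever $\varphi$ does, then $|\varphi|\ge c|\psi|^p$ for some $c,p>0$. This is the Łojasiewicz inequality.

**Theorem 3.** *Let $X$ be bounded and let (1.1) be feasible. Assume that each of $f$ and $g_i$ is real analytic or semialgebraic on a neighborhood of $X$. Then, whether or not a saddle point exists, there is $\nu>0$ such that*

$$\operatorname{dist}(x^k,S)=O(k^{-\nu}).$$

**Proof:** Here $c,p,H$ denote positive constants that may depend on the problem and on the run. The gradients of the data are Hölder continuous on $X$ with some exponent $a\in(0,1]$. Hence a rejected trial step satisfies

$$(1-\omega)\alpha\|e_x\|^2\le H(1+\|y\|)(\alpha\|e_x\|)^{1+a}.$$

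An accepted step is either at least $\check\alpha$ or equals $1-\theta$ times a rejected step. The residual $\rho(z)=\|e_x\|^2+\|e_y\|^2$ is bounded on $X\times Y$, because $X$ is bounded. Lemma 1 and the definition of $d^k$ therefore give

$$E_k\ge c\Big(\frac{\rho(z^k)}{1+\|y^k\|}\Big)^{1/a},\qquad \|d^k\|\le H(1+\|y^k\|). \tag{4.1}$$

Suppose first that a saddle point exists. Let $\Delta_k$ be the squared distance from $z^k$ to the set of saddle points. The iterates are bounded. Thus (2.6), (4.1) and the Łojasiewicz inequality give $\Delta_{k+1}\le\Delta_k-c\Delta_k^p$, where we may take $p>1$. Hence $\Delta_k=O(k^{-1/(p-1)})$, which proves the claim in this case.

Suppose now that no saddle point exists. The function $\min\{\rho(x,y)\mid x\in X,\ y\in Y,\ \|y\|\le s\}$ is positive and globally subanalytic. Hence $\rho(z)\ge c(1+\|y\|)^{-p}$. By Lemma 3, $\|y^k\|^2=O(1+t_k)$. So (4.1) gives $\tau_k\ge c(1+t_k)^{-p}$, with new constants. Consequently

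$$(1+t_{k+1})^{p+1}\ge(1+t_k)^{p+1}+c,$$

and $t_k$ grows at least like a positive power of $k$.

The function $\varepsilon(T)$ is globally subanalytic and tends to zero, so it decays like a power of $T$. By (3.19), $|f(x^k)-f^*|+r(x^k)$ decays at least like a power of $k$. The Łojasiewicz inequality on $X$ transfers this to $\operatorname{dist}(x^k,S)$. □

### An Unbounded Optimal Set

Boundedness of $S$ cannot be omitted from Theorem 2. Take $X=[-1,1]\times[1,\infty)$, $f=\kappa x_1$ and the single constraint $g=\kappa x_1^2/x_2\le0$, where $0<\kappa\le1$. Then $S=\{0\}\times[1,\infty)$ and $q\equiv-\kappa$, so there is no saddle point. We show that $x_1^k$ does not tend to zero if $\kappa$ is small enough in terms of $\gamma,\omega,\bar\alpha$.

Write $t=t_k$ and $W=W(0,k)$. Summing (2.2) and (2.3) with $v=0$ gives

$$\|z^k-(u,0)\|^2+\delta W\le\|z^0-(u,0)\|^2+2\sum_{j<k}\tau_j\big(L(u,\eta^j)-\kappa\xi_1^j\big). \tag{4.2}$$

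With $u=(0,1)$, this shows that $z^k$ is bounded if $t_k$ is. Hence $t_k\to\infty$, as in Lemma 3.

Suppose that $x_1^k\to0$. Then (2.1) gives $\sum_{j<k}\tau_j|\xi_1^j|\le o(t)+C\sqrt{tW}$. So (4.2) with $u=(0,1)$ yields $(y^k)^2+W\le C\kappa^2t$ for large $k$. Since $0\le g\le1$ on $X$, the sequence $y^j$ is nondecreasing and $\eta^j\le y^j+\bar\alpha$. Thus $\eta^j\le C\kappa\sqrt t$ for $j<k$ and large $k$. Now (4.2) with $u=(-1,\sqrt{\kappa t})$ gives

$$0\le(-\kappa+C\kappa^{3/2})\,t+o(t),$$

which is false for small $\kappa$.

### A Primal Sequence without a Limit

Convergence to $S$ cannot be replaced by convergence to a point. Write $x=(s,w)$, take $X=[0,1]^2$ and $f=-w$, and run the algorithm of [6] from a fixed starting point. We construct a single constraint $g\le0$, with $g$ defined on $(-\frac12,\frac32)\times R$.

Put $p_j=2+1/j$ and $h_j=|w|^{p_j}b_j(s)^{1-p_j}$, where $b_j=2-s$ for odd $j$ and $b_j=1+s$ for even $j$. These are convex perspective functions. For $a,b\ge0$ let

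$$\chi(a,b)=a\quad\text{if } b\le a,\qquad \chi(a,b)=\frac{a^2+b^2}{2b}\quad\text{if } b>a.$$

This function is convex. Away from the origin it is continuously differentiable, with partial derivatives in $[0,1]$.

Set $g^{(1)}=h_1$ and $g^{(j)}=\chi(g^{(j-1)},a_jh_j)$, where $a_j\in(0,2^{-j}]$ will be chosen below. Each $g^{(j)}$ is convex, continuously differentiable and positive for $w\ne0$. It vanishes together with its gradient at $w=0$. For each of these constraints, $S=[0,1]\times\{0\}$ and no saddle point exists.

Consider the run with $g^{(j)}$, and write $p=p_j$. By Theorem 2, $w^k\to0$. Since the exponents decrease, $h_j$ dominates the earlier terms as $w\downarrow0$. Hence on $X$, for small $w$,

$$(-1)^{j+1}\partial_sg^{(j)}\ge cw^p\quad(c>0),\qquad \partial_wg^{(j)}=O(w^{p-1}).$$

So $s^k$ eventually moves monotonically toward $0$ for odd $j$, and toward $1$ for even $j$. If it did not tend to that endpoint, then $\sum\tau_k\eta^k(w^k)^p<\infty$. By Lemma 3, $\eta^k=O(\sqrt{1+t_k})$. Summing the updates of $w$ and applying Hölder's inequality would then give

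$$t_k\le O(1)+O\Big(\sum_{i<k}\tau_i\eta^i(w^i)^{p-1}\Big)=O\big(t_k^{3/(2p)}\big).$$

This is impossible, since $p>2$ and $t_k\to\infty$. Thus $s^k$ tends to the stated endpoint.

Choose $k_j>k_{j-1}$ so that $s^{k_j}$ is within $1/4$ of that endpoint. The first $k_j$ iterations evaluate the data at finitely many points. With $w_0=1$, choose $w_j\in(0,w_{j-1}/2)$ below all positive $w$-coordinates of these points. Then take $a_{j+1}$ so small that $a_{j+1}h_{j+1}\le h_1$ for $|w|\ge w_j$. Since $h_1\le g^{(j)}$, we have $g^{(j+1)}=g^{(j)}$ there.

The limit $g$ is convex and equals $g^{(j)}$ for $|w|\ge w_j$. Near $w=0$ it satisfies $g=O(w^2)$ and $\nabla g=O(|w|)$, so it is continuously differentiable. For every $j$, the run with $g$ agrees with the run with $g^{(j)}$ up to iteration $k_j$. Hence $s^k$ has no limit.

## 5. Conclusions

On differentiable convex programs with a nonempty bounded optimal set, the method of Kallio and Rosa needs neither a constraint qualification nor a modification. It converges to a saddle point when one exists. Otherwise the dual iterates diverge while the primal iterates approach the optimal set. For feasible problems with analytic or semialgebraic data on a bounded box, the convergence has a power rate in both cases.

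The exponents obtained here may be small, and their best values remain open. The analysis does not cover infeasible problems or scaling factors that continue to change indefinitely.
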